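\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}

\title{A short proof of asymptotic normality for the\\
two-step estimator of the likelihood of arrest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Police records omit the crimes that nobody reports. Fogliato, Kuchibhotla, Lipton, Nagin, Xiang and Chouldechova correct for this with two logistic regressions, one for reporting on survey data and one for arrest on police data. Their main theorem states that the resulting estimator is asymptotically normal. We give a short, self-contained proof that covers both steps. It rests on a one-line inequality for the logistic function, through which the estimating equation bounds its own linearization error. The proof needs no preliminary consistency argument, uniform law of large numbers, or fixed point theorem. It also shows that, with probability tending to one, the estimator exists and is globally unique. We treat the remaining limit results of that paper as well, correcting three variance formulas.
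\end{abstract}

\section{Introduction}

Police records alone cannot tell us how often a crime leads to an arrest, because they list only the offenses that reach the police. \citet{fogliato} therefore combine two sources. On the National Crime Victimization Survey (NCVS) they fit a logistic model for the probability that an offense is reported. The fitted probabilities then serve as inverse weights in a logistic equation for arrest, solved on the National Incident Based Reporting System (NIBRS). Inference rests on their Proposition 5, which builds on their Proposition 1: the second-step estimator is asymptotically normal, with a covariance that reflects both samples. We call this the main theorem.

In this paper we give a simpler proof of it. The usual obstacle is that an estimating equation is nearly linear only near the target, so one must first place its root there, typically by controlling the equation over a whole neighborhood. For the logistic function $\sigma(b)=1/(1+e^{-b})$ this step can be skipped. For all real $b$ and $s$,
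\begin{equation}\label{eq:scalar}
|\sigma(b+s)-\sigma(b)-\sigma'(b)s|\le s\,\{\sigma(b+s)-\sigma(b)\}.
\end{equation}
When \eqref{eq:scalar} is summed over the data, the estimating equation evaluates the right side for us. If $\delta$ is the estimation error, $S$ and $H$ are the score and the information at the target, and $B$ bounds the covariates, the result is
\[
\norm{S-H\delta}\le B\,\delta^TS\le B\norm{S}\,\norm{\delta}.
\]
As $S\to0$, the linearization error is a vanishing multiple of $\norm\delta$, however large $\delta$ might be. Consistency, the rate and the linear expansion follow together. The same inequality yields the existence of the root and handles the survey step.

We keep the generality of the original, including its stratified survey and a possibly misspecified model for arrest. Compact parameter sets and bounded survey weights are not needed. We do make explicit one centering condition that the original proof uses tacitly, and without which the theorem is false.

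Section \ref{sec:related} compares the argument with earlier ones. Section \ref{sec:methods} gives the setting and the results. Section \ref{sec:limits} records where the original statements need care, and Section \ref{sec:discussion} notes two extensions. All proofs are in the Appendix. The main theorem is Proposition \ref{prop:main}, and it depends only on Lemmas \ref{lem:root} and \ref{lem:plug} and Proposition \ref{prop:survey}.

\section{Related work}\label{sec:related}

The proof of \citet{fogliato} verifies the hypotheses of two general theorems on estimating equations: that of \citet[Theorem 6.1]{rubin} for the survey and that of \citet[Theorem 4]{yuan} for the police records. Both require uniform convergence of Jacobians, which is obtained from a criterion of \citet{iseki}.

Shorter routes to the asymptotics of logistic regression are known, and could be adapted to this problem. \citet{hjort} expand the criterion quadratically and apply two lemmas. One upgrades pointwise convergence of random convex functions to uniform convergence, and the other compares minimizers. Another classical route bounds the Hessian on a ball, traps the root inside, and then expands the score \citep{fahrmeir}; \citet{zeng} give a recent instance for complex surveys. \citet[Theorem 3.1]{kuchibhotla} obtains a deterministic expansion from Banach's fixed point theorem and a bound on ratios of Hessians over a ball. Our Lemma \ref{lem:root} replaces the control over a neighborhood in each of these arguments by \eqref{eq:scalar}. It uses the size of the Hessian at one point only.

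The closest work is Bach's on generalized self-concordance, that is, on the consequences of $|\sigma''|\le\sigma'$. \citet[Proposition 2]{bach10} proves a result of the same kind as Lemma \ref{lem:root}, starting from exponential Taylor bounds obtained by integrating a differential inequality. \citet[Appendix B]{bach14} bounds the linearization error of a gradient in terms of function values, in order to analyze stochastic gradient descent. Our inequality \eqref{eq:vector} is a weaker form of that bound, and the idea is his. What we add is the observation that the weaker form takes one line to prove and is closed by the estimating equation, so that no exponential bounds or estimates of function values are required.

The other ingredients are standard, and we prove what we use. Linearizing in a first-step estimate is the usual device of two-step estimation \citep{newey}. The asymptotic independence of design and population errors is due, in this generality, to \citet[Theorem 5.1]{rubin}. For generalized estimating equations (GEEs; \citealp{liang}) we use the contraction argument found in \citet{yuan} and \citet{jacod}, and claim no new method.

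\section{Methods}\label{sec:methods}

We largely follow the notation of \citet{fogliato}. Write $\pi(z;\gamma)=\sigma(\gamma^Tz)$ and $q(x;\theta)=\sigma(\theta^Tx)$. Unmarked norms are Euclidean or operator norms. All sample sizes tend to infinity together. An estimator is set to zero on any event where its definition fails; these events will have vanishing probability.

\subsection{Crime reporting on NCVS}

The finite population $V$ consists of $N^v$ independent victimizations $(Z_i^v,R_i^v)$, where $R_i^v\in\{0,1\}$ indicates reporting. There are finitely many strata. Stratum $\ell$ has $N^v_\ell$ units with law $P^v_\ell$, and $N^v_\ell/N^v\to\beta_\ell>0$. Put $P^v=\sum_\ell\beta_\ell P^v_\ell$. Unit $i$ is sampled when $I_i=1$, and has weight $w_i=1/\Prob(I_i=1\mid V)<\infty$. The fixed or expected sample size $n^v$ satisfies $n^v/N^v\to\lambda$.

Let $h^v(\gamma)=\{R^v-\pi(Z^v;\gamma)\}Z^v$, and let $\gamma_0$ solve $\E_{P^v}h^v(\gamma_0)=0$. The census fit $\tilde\gamma$ and the survey fit $\hat\gamma$ are the zeros of
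\[
G^v(\gamma)=\frac1{N^v}\sum_{i=1}^{N^v}h_i^v(\gamma)
\qquad\text{and}\qquad
\hat G^v(\gamma)=\frac1{N^v}\sum_{i=1}^{N^v}w_iI_ih_i^v(\gamma),
\]
respectively. The conditions on the survey are as follows.\footnote{The source divides $\hat G^v$ by $n^v$, yet requires its derivative to have the same limit as that of $G^v$. With the bounded weights assumed there, taking expectations shows that this forces $\lambda=1$, in which case the two scalings agree. Dividing by $N^v$ covers that case and every other $\lambda$. Our $J^v$ is the matrix computed in the proof of the source's Proposition 1, and our $\Xi^f$ is its $\sum_h\beta_h\Xi^f_h$.}
\begin{itemize}
\item[\textbf{S.1}] $Z^v$ is bounded and $J^v:=\E_{P^v}[\sigma'(\gamma_0^TZ^v)Z^v(Z^v)^T]$ is nonsingular.
\item[\textbf{S.2}] $-\nabla\hat G^v(\gamma_0)\pto J^v$.
\item[\textbf{S.3}] The conditional law of $\sqrt{n^v}\,\hat G^v(\tilde\gamma)$ given $V$ converges weakly, in probability, to $\Nor(0,\Xi^f)$ for a nonrandom $\Xi^f$.
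\item[\textbf{S.4}] $\sqrt{n^v}\,\E G^v(\gamma_0)\to0$.
\end{itemize}
S.2 and S.3 are hypotheses on the design that the source also makes. S.4 is the centering condition discussed in Section \ref{sec:limits}. It is automatic if there is one stratum, if the reporting model holds in each stratum, or if $N^v_\ell=\beta_\ell N^v+o(\sqrt{N^v})$. Proposition \ref{prop:survey} shows that
\begin{equation}\label{eq:first}
\sqrt{n^v}(\hat\gamma-\gamma_0)\dto\Nor(0,\Sigma^v),
\qquad
\Sigma^v:=(J^v)^{-1}(\Xi^f+\lambda\Xi^s)(J^v)^{-1},
\end{equation}
where $\Xi^s:=\sum_\ell\beta_\ell\operatorname{Var}_{P^v_\ell}h^v(\gamma_0)$. Later proofs use S.1--S.4 only through the limit in \eqref{eq:first}.

\subsection{NIBRS setup}\label{sec:setup}

The offenses $(X_i,Z_i,R_i,A_i)$, $1\le i\le N$, are i.i.d.\ and independent of the survey. Here $X\in\R^{d_x}$ and $Z\in\R^{d_z}$ are covariates, and the indicators $R$ of reporting and $A$ of arrest satisfy $A\le R$. We observe the $n=\sum_iR_i$ reported offenses, and suppose that $n/n^v\pto\kappa\in[0,\infty)$. The assumptions of the source are:
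\begin{itemize}
\item[\textbf{A.1}] $\Prob_{P^v}(R^v=1\mid Z^v=z)=\pi(z;\gamma_0)$.
\item[\textbf{A.2}] $\Prob(R=1\mid X,Z)=\Prob(R=1\mid Z)$.
\item[\textbf{A.3}] $\Prob(R=1\mid Z=z)=\Prob_{P^v}(R^v=1\mid Z^v=z)$.
\item[\textbf{A.4}] $\norm X_\infty<M$ and $\norm Z_\infty<M$ for a constant $M$.
\end{itemize}
Write $\pi_0=\pi(Z;\gamma_0)$, $\pi^*=\E R>0$ and $\E_1=\E[\,\cdot\mid R=1]$. Then $n/N\pto\pi^*$, and A.1--A.3 give
\begin{equation}\label{eq:ipw}
\E[R/\pi_0\mid X,Z]=1.
\end{equation}

\subsection{Crime reporting and arrest rates on NIBRS}

The number of offenses $N$, the reporting rate $\pi^*$ and the arrest rate $q^*=\E A$ are estimated by $\hat N=\sum_iR_i/\pi(Z_i;\hat\gamma)$, $\hat\pi^*=n/\hat N$ and $\hat q^*=\sum_iA_i/\hat N$. Put $W=\E_1[e^{-\gamma_0^TZ}Z]$ and $c=\kappa W^T\Sigma^vW$. By Proposition \ref{prop:rates}, the errors $\hat N/N-1$, $\hat\pi^*-\pi^*$ and $\hat q^*-q^*$, multiplied by $\sqrt n$, are asymptotically normal with variances
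\begin{equation}\label{eq:rates}
\begin{aligned}
V_N&=(\pi^*)^2\{\E_1[(1-\pi_0)/\pi_0^2]+c\},\\
V_{\pi^*}&=(\pi^*)^2\{\E_1[(1-\pi^*/\pi_0)^2]+(\pi^*)^2c\},\\
V_{q^*}&=(\pi^*)^2\{\E_1[(A-q^*/\pi_0)^2]+(q^*)^2c\}.
\end{aligned}
\end{equation}

\subsection{Conditional probability of arrest via logistic regression}

The target $\theta_0$ solves $\E[\{A-q(X;\theta_0)\}X]=0$. We write $q_0=q(X;\theta_0)$ and do not assume that $\E[A\mid X]=q_0$. The estimator $\hat\theta$ solves
\begin{equation}\label{eq:second}
\sum_{i=1}^NR_i\Big\{A_i-\frac{q(X_i;\theta)}{\pi(Z_i;\hat\gamma)}\Big\}X_i=0.
\end{equation}
The main theorem, Proposition \ref{prop:main}, states that $\sqrt n(\hat\theta-\theta_0)\dto\Nor(0,\Sigma)$, where $\Sigma=J_\theta^{-1}\Xi J_\theta^{-1}$ and, as in the source,
\begin{gather*}
J_\theta=\E_1[q_0(1-q_0)XX^T/\pi_0],\qquad
J_\gamma=\E_1[q_0e^{-\gamma_0^TZ}XZ^T],\\
\Xi=\E_1[(A-q_0/\pi_0)^2XX^T]+\kappa J_\gamma\Sigma^vJ_\gamma^T.
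\end{gather*}

\subsection{Conditional probability of arrest via GEEs}\label{sec:gee}

Suppose now that an incident has a random number $K$ of offenders. Their covariates form the columns of a $d_x\times K$ matrix $\mathbf X$, and their arrests form a vector $\mathbf A=R\mathbf A$. The setup of Section \ref{sec:setup} applies to incidents. Let $\mathbf q(\theta)$ have entries $q_k=q(\mathbf X_k;\theta)$, let $D(\theta)=\operatorname{diag}\{q_k(1-q_k)\}$, and let $C(\alpha)$ be the $K\times K$ matrix with unit diagonal and all other entries $\alpha$. For $\eta=(\theta,\alpha,\gamma)$ put
\[
Q(\theta,\alpha)=\mathbf XD(\theta)^{1/2}C(\alpha)^{-1}D(\theta)^{-1/2},\qquad
g(\eta)=Q(\theta,\alpha)\Big\{\mathbf A-\frac{R\,\mathbf q(\theta)}{\pi(Z;\gamma)}\Big\}.
\]
Given $\hat\alpha=\alpha_0+O_p(N^{-1/2})$, the estimating equation is $\sum_ig_i(\theta,\hat\alpha,\hat\gamma)=0$. A subscript $0$ denotes evaluation at $\eta_0=(\theta_0,\alpha_0,\gamma_0)$. We assume:
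\begin{itemize}
\item[\textbf{A.5}] $\E[\mathbf A\mid\mathbf X]=\mathbf q_0$.
\item[\textbf{A.6}] $Q_0\mathbf A$ and $Q_0\mathbf q_0$ are square integrable. On a fixed neighborhood of $\eta_0$, the matrix $C(\alpha)$ is invertible and $\norm{\nabla g}$ has an integrable bound.
\end{itemize}
The source's proof treats the quantities in A.6 as bounded, which they are if $K$ is bounded and $C(\alpha_0)$ is invertible. By Proposition \ref{prop:gee}, consistent roots are asymptotically normal with covariance $\bar J_\theta^{-1}\bar\Xi\bar J_\theta^{-1}$, where
\begin{gather*}
\bar J_\theta=\E_1[Q_0D_0\mathbf X^T/\pi_0],\qquad
\bar J_\gamma=\E_1[e^{-\gamma_0^TZ}Q_0\mathbf q_0Z^T],\\
\bar\Xi=\E_1[g(\eta_0)g(\eta_0)^T]+\kappa\bar J_\gamma\Sigma^v\bar J_\gamma^T.
\end{gather*}

\section{Limitations}\label{sec:limits}

Like the source, we assume the design conditions S.2 and S.3 and do not derive them for a particular design. Three further points concern the original statements.

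First, S.4 is not listed in the source, although its application of the central limit theorem treats the census score as centered. The condition cannot be dropped. Let all covariates equal $1$. Take two strata with reporting probabilities $1/4$ and $3/4$ and sizes $N^v/2\mp(N^v)^{3/4}$, rounded, and sample each unit independently with probability $1/2$. Then $\gamma_0=0$ and S.1--S.3 hold, but
\[
\sigma(\hat\gamma)=\tfrac12+\tfrac12(N^v)^{-1/4}+O_p\{(N^v)^{-1/2}\}.
\]
Let $N=N^v$, $\pi^*=1/2$ and $q^*=1/4$, so that A.1--A.4 hold. Equation \eqref{eq:second} reads $\sigma(\hat\theta)=\sigma(\hat\gamma)\sum_iA_i/n$, and $\sqrt n(\hat\theta-\theta_0)$ diverges.

Second, the variances \eqref{eq:rates} differ from those in Propositions 2--4 of the arXiv version of the source. Among other differences, the vector $W$ there carries an extra factor $1/\pi_0$. As a check, let $Z=1$. Then $\hat\pi^*=\sigma(\hat\gamma)$, and the delta method gives $V_{\pi^*}=\kappa\{\pi^*(1-\pi^*)\}^2\Sigma^v$. This agrees with \eqref{eq:rates}, whereas the printed formula gives $\kappa(1-\pi^*)^2\Sigma^v$. The covariance in the main theorem is unaffected.

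Third, the GEE result, unlike the main theorem, cannot hold for every root. Take $K=2$, $\mathbf X=(1,2)$, $Z=1$ and $\pi_0=3/4$. Given $R=1$, let the two arrests be independent with probability $2/3$. Then $\theta_0=0$, their unconditional correlation is $\alpha_0=1/3$, and
\[
\E g(\theta,\alpha_0,\gamma_0)=-\frac9{16}\Big\{\frac{\sinh(\theta/2)-\frac13\sinh\theta}{\cosh(\theta/2)}+2\,\frac{\sinh\theta-\frac13\sinh(\theta/2)}{\cosh\theta}\Big\}.
\]
This is negative for small $\theta>0$ and positive for large $\theta$. With probability tending to one, the sample equation therefore also has a root bounded away from $\theta_0$.

\section{Discussion}\label{sec:discussion}

Both steps of the estimator solve a weighted logistic equation, and one inequality reduces each to a central limit theorem for the score and the convergence of one matrix. Two extensions are immediate.

In the main theorem, boundedness of $X$ can be weakened to $\E\norm X^2<\infty$. Take $B=\max_{i\le N}\norm{X_i}$ in its proof. For each $\epsilon>0$,
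\[
\Prob(B>\epsilon\sqrt N)\le\epsilon^{-2}\,\E\big[\norm X^2\,\mathbf 1\{\norm X>\epsilon\sqrt N\}\big]\to0,
\]
so $B\norm S\pto0$ and the rest of the proof is unchanged.

Also, Lemma \ref{lem:root} holds, with the same proof and with $CB$ in place of $B$, for any mean function $m$ such that $m'>0$ and $|m'(a)-m'(b)|\le C|m(a)-m(b)|$. This includes the exponential mean of Poisson regression.

\appendix
\section{Details and Proofs}

\subsection{Weighted logistic equations}

\begin{lemma}\label{lem:root}
Let $U(t)=y-\sum_ia_i\sigma(x_i^Tt)x_i$ be a finite sum, with $y,x_i\in\R^d$, $a_i\ge0$ and $\norm{x_i}\le B$. Fix $t_0\in\R^d$, put
\[
S=U(t_0),\qquad H=-\nabla U(t_0)=\sum_ia_i\sigma'(x_i^Tt_0)x_ix_i^T,
\]
and let $\mu$ be the least eigenvalue of $H$. If $B\norm S<\mu$, then $U$ has exactly one zero $\hat t$, and
\[
\norm{S-H(\hat t-t_0)}\le\frac{B\norm S^2}{\mu-B\norm S}.
\]
\end{lemma}

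\begin{proof}
By the mean value theorem, $\Delta:=\sigma(b+s)-\sigma(b)=s\sigma'(\xi)$ for some $\xi$ between $b$ and $b+s$. We have $\sigma'=\sigma(1-\sigma)$, the map $p\mapsto p(1-p)$ is $1$-Lipschitz on $[0,1]$, and $\sigma$ is increasing. Hence
\[
|\Delta-\sigma'(b)s|=|s|\,|\sigma'(\xi)-\sigma'(b)|\le|s|\,|\sigma(\xi)-\sigma(b)|\le s\Delta,
\]
which is \eqref{eq:scalar}. Take $b=x_i^Tt_0$ and $s=x_i^T\delta$, and call the increment $\Delta_i$. With $F(\delta):=S-U(t_0+\delta)=\sum_ia_i\Delta_ix_i$, the triangle inequality gives, for every $\delta$,
\begin{equation}\label{eq:vector}
\norm{F(\delta)-H\delta}\le B\sum_ia_i\Delta_ix_i^T\delta=B\,\delta^TF(\delta).
\end{equation}

Now $U=-\nabla\Phi$ for $\Phi(t)=\sum_ia_i\log(1+e^{x_i^Tt})-y^Tt$. Let $t_0+\delta$ minimize $\Phi$ on a closed ball about $t_0$ of radius larger than $\rho:=\norm S/(\mu-B\norm S)$. Moving toward the center cannot decrease $\Phi$, so $\delta^TF(\delta)\le\delta^TS$. By \eqref{eq:vector},
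\[
\mu\norm\delta^2\le\delta^TH\delta\le(1+B\norm\delta)\,\delta^TF(\delta)\le(1+B\norm\delta)\norm\delta\norm S,
\]
that is, $\norm\delta\le\rho$. The minimizer is thus interior, and is a zero of $U$. So $F(\delta)=S$, and \eqref{eq:vector} gives $\norm{S-H\delta}\le B\rho\norm S$, as claimed. Finally, since $H$ is positive definite and $\sigma'>0$, the function $\Phi$ is strictly convex and the zero is unique.
\end{proof}

The lemma is deterministic, so all its ingredients may be random, with any dependence. If $B\norm S\pto0$ and $H\pto J$ for a fixed positive definite $J$, it shows that $\hat t$ exists and is unique with probability tending to one, and that
\begin{equation}\label{eq:linear}
\hat t-t_0=J^{-1}S+o_p(\norm S).
\end{equation}

\subsection{Estimation on NCVS}

\begin{proposition}\label{prop:survey}
Under S.1--S.4, the zeros $\tilde\gamma$ and $\hat\gamma$ exist and are unique with probability tending to one, and \eqref{eq:first} holds.
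\end{proposition}

\begin{proof}
We apply \eqref{eq:linear} twice, with $x_i=Z^v_i$ and a constant $B$. Put $T_1=\sqrt{n^v}\,G^v(\gamma_0)$ and $T_2=\sqrt{n^v}\,\hat G^v(\tilde\gamma)$. The central limit theorem in each stratum and S.4 give $T_1\dto\Nor(0,\lambda\Xi^s)$. Since $T_1$ is a function of $V$, S.3 and bounded convergence give
\[
\E e^{\mathrm i(s^TT_1+t^TT_2)}=\E\big[e^{\mathrm is^TT_1}\,\E(e^{\mathrm it^TT_2}\mid V)\big]\to e^{-(\lambda s^T\Xi^ss+t^T\Xi^ft)/2}.
\]
Thus $T_1$ and $T_2$ are $O_p(1)$, and $T_1+T_2\dto\Nor(0,\Xi^f+\lambda\Xi^s)$.

First take $U=G^v$, $a_i=1/N^v$ and $t_0=\gamma_0$. The law of large numbers gives $H\pto J^v$, so
\[
\sqrt{n^v}(\tilde\gamma-\gamma_0)=(J^v)^{-1}T_1+o_p(1).
\]
Next take $U=\hat G^v$, $a_i=w_iI_i/N^v$ and $t_0=\tilde\gamma$. As $\sigma'$ is $1$-Lipschitz, $H$ differs from $-\nabla\hat G^v(\gamma_0)$ by at most $B^3\norm{\tilde\gamma-\gamma_0}\sum_ia_i$. This is $o_p(1)$ because $\E\sum_ia_i=1$. Hence $H\pto J^v$ by S.2, and
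\[
\sqrt{n^v}(\hat\gamma-\tilde\gamma)=(J^v)^{-1}T_2+o_p(1).
\]
Adding the two expansions proves \eqref{eq:first}.
\end{proof}

\subsection{Estimation on NIBRS}

From here on we assume the setup of Section \ref{sec:setup}, including A.1--A.4, and the limit in \eqref{eq:first}.

\begin{lemma}\label{lem:plug}
Let $u$ and $v$ be square integrable vector functions of one observation, and let $f(\gamma)=u-Rv/\pi(Z;\gamma)$. If $\E f(\gamma_0)=0$, then, with $L=\E_1[e^{-\gamma_0^TZ}vZ^T]$,
\[
\frac1{\sqrt n}\sum_{i=1}^Nf_i(\hat\gamma)\dto
\Nor\Big(0,\ \frac{\E[f(\gamma_0)f(\gamma_0)^T]}{\pi^*}+\kappa L\Sigma^vL^T\Big).
\]
\end{lemma}

\begin{proof}
Since $1/\pi(z;\gamma)=1+e^{-\gamma^Tz}$ and $Z$ is bounded,
\begin{equation}\label{eq:weights}
\frac1{\pi(Z_i;\hat\gamma)}=\frac1{\pi(Z_i;\gamma_0)}-e^{-\gamma_0^TZ_i}Z_i^T(\hat\gamma-\gamma_0)+O_p(1/n^v),
\end{equation}
with one bound on the remainder for all $i$. Multiply by $R_iv_i$, sum, and use the law of large numbers:
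\[
\frac1{\sqrt n}\sum_if_i(\hat\gamma)=\frac1{\sqrt n}\sum_if_i(\gamma_0)+L\sqrt n(\hat\gamma-\gamma_0)+o_p(1).
\]
The vectors $N^{-1/2}\sum_if_i(\gamma_0)$ and $\sqrt{n^v}(\hat\gamma-\gamma_0)$ are independent. They have normal limits by the central limit theorem and \eqref{eq:first}. As $n/N\pto\pi^*$ and $n/n^v\pto\kappa$, Slutsky's lemma finishes the proof.
\end{proof}

\begin{proposition}\label{prop:rates}
The variables $\sqrt n(\hat N/N-1)$, $\sqrt n(\hat\pi^*-\pi^*)$ and $\sqrt n(\hat q^*-q^*)$ have centered normal limits with the variances \eqref{eq:rates}.
\end{proposition}

\begin{proof}
The quantities $N-\hat N$, $\hat N(\hat\pi^*-\pi^*)$ and $\hat N(\hat q^*-q^*)$ equal $\sum_if_i(\hat\gamma)$ for $(u,v)=(1,1)$, $(R,\pi^*)$ and $(A,q^*)$, respectively. In each case $\E f(\gamma_0)=0$ by \eqref{eq:ipw}, so Lemma \ref{lem:plug} applies. The first case gives $V_N$, because $\E[(1-R/\pi_0)^2]=\pi^*\E_1[(1-\pi_0)/\pi_0^2]$. It also gives $n/\hat N\pto\pi^*$, from which the other two cases follow.
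\end{proof}

\begin{proposition}[Main theorem]\label{prop:main}
Assume S.1--S.4 and A.1--A.4, and let $J_\theta$ be nonsingular. With probability tending to one, \eqref{eq:second} has exactly one solution $\hat\theta\in\R^{d_x}$, and
\[
\sqrt n(\hat\theta-\theta_0)\dto\Nor(0,\Sigma),\qquad\Sigma=J_\theta^{-1}\Xi J_\theta^{-1}.
\]
In particular, $\Sigma^{-1/2}\sqrt n(\hat\theta-\theta_0)\dto\Nor(0,I_{d_x})$ whenever $\Sigma$ is nonsingular.
\end{proposition}

\begin{proof}
Divided by $n$, equation \eqref{eq:second} has the form in Lemma \ref{lem:root}, with $x_i=X_i$, $a_i=R_i/\{n\pi(Z_i;\hat\gamma)\}$ and $B=\sqrt{d_x}M$. Take $t_0=\theta_0$. Then $S=n^{-1}\sum_if_i(\hat\gamma)$ for $(u,v)=(AX,q_0X)$, and $\E f(\gamma_0)=\E[(A-q_0)X]=0$ by \eqref{eq:ipw}. Lemma \ref{lem:plug} gives $\sqrt nS\dto\Nor(0,\Xi)$. By \eqref{eq:weights} and the law of large numbers, $H\pto J_\theta$. Now apply \eqref{eq:linear}.
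\end{proof}

The source restricts $\hat\gamma$ and $\hat\theta$ to compact sets that contain $\gamma_0$ and $\theta_0$ in their interiors. Our roots are unique and consistent, so they coincide with its estimators with probability tending to one.

\begin{proposition}\label{prop:gee}
In the setting of Section \ref{sec:gee}, assume also A.5 and A.6, and let $\bar J_\theta$ be nonsingular. There is a consistent sequence $\hat\theta$ that solves $\sum_ig_i(\theta,\hat\alpha,\hat\gamma)=0$ with probability tending to one. Every such sequence satisfies $\sqrt n(\hat\theta-\theta_0)\dto\Nor(0,\bar J_\theta^{-1}\bar\Xi\bar J_\theta^{-1})$.
\end{proposition}

\begin{proof}
By A.5 and \eqref{eq:ipw}, the residual $\mathbf A-R\mathbf q_0/\pi_0$ has mean zero given $\mathbf X$. The matrix $Q$ and its derivatives are functions of $\mathbf X$. Hence $\E g(\eta_0)=0$, and the terms in which $Q$ is differentiated drop out of $\E\nabla g(\eta_0)$, leaving $\pi^*(-\bar J_\theta,0,\bar J_\gamma)$.

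Let $U=n^{-1}\sum_ig_i$. Choose nonrandom radii $r\to0$ with $r\sqrt N\to\infty$, and let $\mathcal B$ be the product of the closed balls of radius $r$ about $\theta_0$, $\alpha_0$ and $\gamma_0$. The last two contain $\hat\alpha$ and $\hat\gamma$ with probability tending to one. Dominated convergence gives $\E\sup_{\mathcal B}\norm{\nabla g-\nabla g(\eta_0)}\to0$. By Markov's inequality and the law of large numbers at $\eta_0$,
\begin{equation}\label{eq:jac}
\sup_{\mathcal B}\norm{\nabla U-(-\bar J_\theta,0,\bar J_\gamma)}\pto0.
\end{equation}
Therefore $S:=U(\theta_0,\hat\alpha,\hat\gamma)=U(\theta_0,\alpha_0,\hat\gamma)+o_p(N^{-1/2})$. Lemma \ref{lem:plug} with $(u,v)=(Q_0\mathbf A,Q_0\mathbf q_0)$ gives $\sqrt nS\dto\Nor(0,\bar\Xi)$.

The roots are the fixed points of $T(\theta)=\theta+\bar J_\theta^{-1}U(\theta,\hat\alpha,\hat\gamma)$. By \eqref{eq:jac}, $T$ has Lipschitz constant $\epsilon=o_p(1)$ on the ball $\norm{\theta-\theta_0}\le r$, and it moves the center by $\norm{\bar J_\theta^{-1}S}=o_p(r)$. With probability tending to one it is thus a contraction of the ball into itself, and has exactly one fixed point $\hat\theta$ there. Moreover,
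\[
\norm{\hat\theta-\theta_0-\bar J_\theta^{-1}S}=\norm{T(\hat\theta)-T(\theta_0)}\le\epsilon\norm{\hat\theta-\theta_0},
\]
so $\hat\theta-\theta_0=\bar J_\theta^{-1}S+o_p(\norm S)$, which gives the limit. Finally, any given consistent sequence of roots lies in the ball with probability tending to one, provided $r$ is chosen to decrease slowly enough.
\end{proof}

\end{document}
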